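# Strategic Instrumental Variable Regression with Arbitrary Costs: Minimax Causal Recovery from Small Changes to a Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

When people adapt their features to an assessment rule, randomizing the rule can reveal how those features cause an outcome. Existing guarantees assume a linear model or depend on the ill-posedness of an inverse problem. We determine the minimax rate for the gradient of a smooth causal function under unobserved confounding, for every dimension, every sample size $T$, and every bound $\varepsilon$ on how much a score may be changed. Agents' costs are unknown, heterogeneous and possibly nonconvex, and only a fixed fraction of agents need be able to move locally. A change that vanishes polynomially in $T$ already gives the rate of an unconfounded randomized trial. We find the sharp threshold for this, both for the gradient and for the function itself. The method uses instruments that depend on the agent's own endogenous choice, yet are exactly valid for every optimizing agent. Even in the linear model with quadratic costs, they give error $1/\sqrt{\varepsilon T}$, whereas the usual instrumental variable assumptions cannot certify better than $1/(\varepsilon\sqrt T)$.

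## 1 Introduction

People who are scored by an algorithm change their attributes in response. Harris et al. (2022) turned this into a tool for causal inference. A deployed rule moves features without otherwise affecting outcomes, so it is an instrumental variable (IV). They recover causal coefficients by two-stage least squares (2SLS), assuming linear outcomes, linear rules and quadratic effort costs. They name these assumptions as critical directions for further work.

Two obstacles stand in the way of a general theory. First, IV regression with a nonlinear outcome is an ill-posed inverse problem, and it is unclear what an unknown population of agents does to its conditioning. Second, an institution can randomize its rule only slightly, because random scores treat identical people differently. Slight randomization makes a weak instrument.

Both obstacles can be overcome by using a fact that IV regression discards: the agents *optimize*. Their responses to different incentives are therefore partial derivatives of one convex function. This **reciprocity yields instruments that are local in feature space**, and no group of agents can cancel another group's contribution to their first stage. We show that these instruments extract all the information available, up to a constant factor.

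### 1.1 Our Setting

A principal meets agents $t=1,\dots,T$, whose features lie in $\mathcal X=[0,1]^m$. One may think of a university, applicants with grades and test scores, and later academic performance as the outcome.

**Assessment rules.** A status quo rule $g_0$ is in place. In round $t$ the principal posts $g_0+G_t$, where $G_t$ is upper semicontinuous and
$$\sup_x|G_t(x)|\le\varepsilon .$$
We call $\varepsilon\in(0,1]$ the *budget*. The perturbation may depend on past data and on the principal's own randomness.

**Agent types and best responses.** Agent $t$ has a private cost $c_t$, and hence a status quo payoff $U_t=g_0-c_t$. We require only that $U_t:\mathcal X\to[-\infty,\infty)$ be upper semicontinuous and finite somewhere. The agent chooses
$$x_t\in\arg\max_x\,\{U_t(x)+G_t(x)\},$$
with any measurable tie-breaking rule. This covers fixed costs, immutable features, finite menus, taste shocks, mistaken beliefs about $g_0$, and agents who never respond.

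**True causal outcome model.** The principal observes $x_t$ and
$$y_t=f(x_t)+o_t .$$
The types $(U_t,o_t)$ are i.i.d., with $\mathbb E o_t^2\le1$. The confounder $o_t$ may depend on $U_t$ in any way.

Fix $s>1$ and let $k=\lceil s\rceil-1$. We assume that $f$ lies in the Hölder class $\mathcal F_s$: its partial derivatives of order at most $k$ are bounded by 1, and those of order $k$ are $(s-k)$-Hölder with constant 1. We normalize $\int f=0$. The *causal coefficients* at $x$ are $\theta^*(x)=\nabla f(x)$.

**Mobile agents.** Some agents must respond if anything is to be learned. Fix $\alpha>0$ and $L\ge1$. An agent is *mobile with baseline $b\in\mathcal X$* if
$$L^{-1}|x-b|^\alpha\le U(b)-U(x)\le L|x-b|^\alpha\qquad\text{for all }x\in\mathcal X .$$
The agents of Harris et al. are mobile with $\alpha=2$ when their effort matrices are well conditioned and their best responses are interior. Norm costs that are steeper than $g_0$ give $\alpha=1$.

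**Assumption 1.** For some $\kappa\in(0,1]$ and all Borel sets $S\subseteq\mathcal X$, we have $\Pr(\text{mobile},\ b\in S)\ge\kappa\,\mathrm{vol}(S)$.

The remaining agents are unrestricted. The principal sees neither the baselines nor who is mobile. We write
$$r=\varepsilon^{1/\alpha},$$
which is the order of the distance a mobile agent will travel for a reward of $\varepsilon$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $m,s,\alpha,L,\kappa$.

### 1.2 Overview of Results

**The minimax rate.** Theorem 2.3 shows that the minimax integrated squared error for $\theta^*$ is of order
$$\min\Big\{1,\ T^{-\frac{2(s-1)}{2s+m}}+(Tr^2)^{-\frac{2(s-1)}{2s+m-2}}\Big\}.$$
The first term in the sum is Stone's (1982) rate for regression without confounding. The second is the price of the budget.

Our design is nonadaptive. The lower bound holds even for an adaptive principal who knows the costs, sees the baselines, and can dictate each agent's features within distance $r$ of the baseline. Thus an incentive of size $\varepsilon$ is as informative as direct control at range $r$.

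**Randomization and fairness.** Take $f$ linear and $\alpha=2$. Then $O(1/(\varepsilon\delta^2))$ agents suffice for accuracy $\delta$. Section 3 shows that order $1/(\varepsilon^2\delta^2)$ agents are needed with affine perturbations. The same number is needed, with any perturbations, for inference justified by the IV assumptions alone.

**The outcome function.** Section 4 finds the budget at which $f$ itself can be estimated at Stone's rate. The threshold takes different forms for $m=1$, $m=2$ and $m\ge3$.

### 1.3 Related Work

Miller et al. (2020), Shavit et al. (2020) and Bechavod et al. (2021) connect strategic behavior with causality. The setting closest to ours is that of Harris et al. (2022). Yu et al. (2022) and Hu et al. (2025) extend their instruments to general function classes and sequential decisions. These works use the conditional moment equation of IV regression, and their guarantees depend on its ill-posedness. We assume nothing about that equation.

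In nonparametric IV regression (Newey and Powell, 2003), ill-posedness of degree $\iota$ replaces $2s+m$ by $2s+2\iota+m$ in Stone's exponents. This holds for the function (Chen and Reiß, 2011) and for its derivatives (Chen and Christensen, 2018). Control functions avoid the loss when the first-stage heterogeneity can be recovered from the data (Imbens and Newey, 2009). Here that heterogeneity is an entire unknown function. Lin and Syrgkanis (2026) obtain improving policies from instruments too weak to identify $f$, while we design the instrument so as to recover $f$.

The symmetry we use is classical. In discrete choice it is the Williams–Daly–Zachary theorem (McFadden, 1981). Heckman et al. (2008) and Mountjoy (2022) identify effects for agents on the margin between two discrete treatments. In particular, the two-target identity in Appendix D is a design-based form of Mountjoy's argument. We also use Stein's integration by parts, Assouad's method (Tsybakov, 2009), and least squares on noisy lattice differences (Barooah and Hespanha, 2007). Our contributions are the local polynomial instruments for arbitrary costs on a continuum, the designs built on them, and the resulting minimax theory.

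## 2 IV Regression through Reciprocity

Let $K=(-\frac12,\frac12)^m$. Let $\mathcal P$ be the space of polynomials of degree at most $k$, with the Euclidean inner product $\langle\cdot,\cdot\rangle$ on coefficients. Fix a smooth bump $\psi\ge0$, compactly supported in $K$, with a unique and nondegenerate maximum $\psi(0)=1$.

Choose $\rho>0$ so small that every $\zeta\in\mathcal P$ with $\|\zeta\|\le\rho$ has two properties: $|\zeta|\le\frac12$ on $K$, and $\psi\cdot(1+\zeta)$ has a unique, nondegenerate maximizer $v^*(\zeta)$.

**The design.** Cut $\mathcal X$ into *cells* $K_j=z_j+\ell K$, where $1/\ell$ is an integer. Set $a=\Lambda\ell^\alpha$, with $\Lambda$ the constant chosen in Appendix A.2. We require
$$\ell\le\ell_0:=(2\Lambda)^{-1/\alpha}r,$$
so that $2a\le\varepsilon$. Color the cells by their index vectors modulo an integer $R>1+(2L\Lambda)^{1/\alpha}$.

In each round, pick one of the $R^m$ colors uniformly and call its cells *active*. Draw independent $\zeta_j$, uniform on the ball $\{\|\zeta\|\le\rho\}$. On each active cell set
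$$G(x)=a\,\psi(v)\big(1+\zeta_j(v)\big),\qquad v=(x-z_j)/\ell,$$
and set $G=0$ elsewhere. This perturbation is smooth and takes values in $[0,\varepsilon]$.

**The instruments.** For $q\in\mathcal P$, write $q_j(v)=q(z_j+\ell v)$. When the agent chooses $x$, define
$$Z_j[q]=\mathbf 1\{j\text{ active}\}\;\psi(v)\,\big\langle\zeta_j,\ q_j-q(x)\big\rangle ,$$
where the number $q(x)$ is read as a constant polynomial.

Although $Z_j[q]$ depends on the confounded choice, it has mean zero for every type. To see why, take $m=k=1$ and $q_j(v)=v$, so that $Z=\psi(v)(\zeta_1-v\zeta_0)$. Let $W(\zeta_0,\zeta_1)$ be the agent's optimal payoff. The envelope theorem gives $\nabla W=a\psi(v)(1,v)$. So $aZ=\zeta_1\partial_0W-\zeta_0\partial_1W$ is an angular derivative, which averages to zero on every circle.

For continuous $F$, let $B_j(F,q)=\mathbb E[F(x)Z_j[q]]$.

**Lemma 2.1 (Reciprocity).** *For every population, with or without Assumption 1:*

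1. *$\mathbb E[Z_j[q]\mid U,o]=0$.*
2. *$B_j$ is symmetric and positive semidefinite on $\mathcal P\times\mathcal P$.*
3. *If $F$ is $M$-Lipschitz on $K_j$, then $B_j(F,q)^2\le CM^2\ell^2\,\Pr(x\in K_j)\,B_j(q,q)$.*

**Lemma 2.2 (Relevance).** *For every $q\in\mathcal P$,*
$$B_j(q,q)\ge c\,\Pr(\text{mobile},\ b\in\bar K_j)\ \ell^{2-m}\int_{K_j}|\nabla q|^2 .$$

*Proof Sketch.* For a logit agent, $B_j(F,q)$ is the integral of $(F(x)-F(x'))(q(x)-q(x'))$ against a positive measure. Every optimizer is a limit of logit agents, which gives Lemma 2.1. A mobile agent in an active cell behaves almost like a costless agent, whose contribution is strictly positive. Everyone else contributes a nonnegative amount. The full proofs are in Appendix A.

**The estimator.** Group the cells into cubic *blocks* $Q$ with side $h$ and center $z_Q$. Fix a basis $(\phi_i^\circ)$ of $\{q\in\mathcal P:q(0)=0\}$ whose gradients are orthonormal in $L^2(K)$. On $Q$, put $\phi_i(x)=h\,\phi_i^\circ((x-z_Q)/h)$ and proceed as follows.

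1. If $x_t$ lies in a cell $K_j\subset Q$, set $\mathbf Z_t=\ell^{-1}(Z_j[\phi_i])_i$ and $\mathbf X_t=\ell^{-1}(\phi_i(x_t)-\phi_i(z_j))_i$. Otherwise set both to zero.
2. Compute $\hat\Omega=\frac1T\sum_t\mathbf Z_t\mathbf X_t^\top$ and $\hat\lambda=\frac1{T\ell}\sum_t\mathbf Z_ty_t$.
3. Take $\hat\gamma\in\arg\min_{|\gamma|\le\Gamma}|\hat\Omega\gamma-\hat\lambda|$, with $\Gamma$ the constant in Appendix B. Output $\hat\theta=\sum_i\hat\gamma_i\nabla\phi_i$ on $Q$.

Let $\mathfrak R_1(T,\varepsilon)=\inf\sup\,\mathbb E\int_{\mathcal X}|\hat\theta-\nabla f|^2$. The infimum is over all adaptive designs with budget $\varepsilon$ and all estimators. The supremum is over $f\in\mathcal F_s$ and all populations satisfying Assumption 1. Define
$$h_*=T^{-\frac1{2s+m}},\qquad H=\min\Big\{1,\ \max\big\{h_*,\ (Tr^2)^{-\frac1{2s+m-2}}\big\}\Big\}.$$

**Theorem 2.3.** *For all $T\ge1$ and $\varepsilon\in(0,1]$,*
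$$\mathfrak R_1(T,\varepsilon)\asymp H^{2(s-1)} .$$
*The procedure above attains this rate with $h=1/\lceil1/H\rceil$ and $\ell=h/\lceil h/\ell_0\rceil$. In particular, the unconfounded rate is attainable exactly when $\varepsilon\gtrsim T^{-\alpha/(2s+m)}$.*

*Proof Sketch.* The two lemmas make each block a well-conditioned linear IV problem. Unrestricted agents may crowd into a block and inflate its error. That error is bounded linearly in the block's probability, so the total is controlled (Appendix B). For the lower bound, we let the confounder cancel $f$ at the baseline. Only increments of $f$ over distances of order $r$ then remain visible (Appendix C.1).

**Corollary 2.4.** *If $f$ is known to be affine, the minimax squared error for $\theta^*$ is of order $\min\{1,1/(Tr^2)\}$. The upper bound needs only $\Pr(\text{mobile})\ge\kappa$. There is also a 95% confidence set that is valid for every population of optimizing agents and has expected diameter at most $C/(r\sqrt T)$ under that condition.*

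## 3 (Un)fairness of Randomized Assessments

The budget measures how arbitrarily an experiment treats individuals. Under our design, two agents with the same features receive scores within $\varepsilon$ of each other. For $\alpha=2$ we also have $|\nabla G|\le C\sqrt\varepsilon$. So the Lipschitz constant of the rule, which governs individual fairness in the sense of Dwork et al. (2012), barely changes.

Corollary 2.4 gives error $1/\sqrt{\varepsilon T}$ when $\alpha=2$. We now show that this requires both nonlinear rules and the use of optimizing behavior.

An *IV population* has i.i.d. types, each consisting of an offset $o$ with $\mathbb Eo^2\le1$ and an arbitrary map from rules to features. Outcomes are $y=f(x)+o$. Independence and exclusion hold, but agents need not optimize. Let $P_0$ be the optimizing population with $U(x)=-|x-b|^2$, $b$ uniform, $f=0$, and independent $o\sim N(0,\frac12)$.

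**Theorem 3.1.** *Let $\alpha=2$ and let $f$ be affine.*

1. *If the perturbations must be affine, the minimax squared error is at least $c\min\{1,1/(T\varepsilon^2)\}$.*
2. *Take any adaptive design with budget $\varepsilon$, and any 95% confidence set for $\theta^*$ that is valid for all IV populations. Its expected diameter under $P_0$ is at least $c\min\{1,1/(\varepsilon\sqrt T)\}$.*

*Proof Sketch.* An affine perturbation moves each agent of $P_0$ by $O(\varepsilon)$. A nonlinear one can move agents by $\sqrt\varepsilon$. However, the displacement is the gradient of a function bounded by $\varepsilon$, so smooth population averages still change by only $O(\varepsilon)$. The IV assumptions constrain only such averages. See Appendix C.2.

Consequently, when $T^{-1}\ll\varepsilon\ll T^{-1/2}$, the causal coefficients are consistently estimable even though the IV assumptions support no shrinking confidence set.

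## 4 Recovering the Outcome Function

A principal who wants to assess agents by their causal contribution needs $f$ itself. Integrating $\hat\theta$ accumulates bias, so we use a second design, which offers small bonuses at finitely many target points.

Let $\mathfrak R_0(T,\varepsilon)$ be the minimax value of $\mathbb E\int(\hat f-f)^2$. Define
$$\Phi_m(t)=\begin{cases}1/t,&m=1,\\ \log(e/t),&m=2,\\ 1,&m\ge3,\end{cases}\qquad r_*=h_*\sqrt{\Phi_m(h_*)} .$$

**Theorem 4.1.** *For all $T$ and $\varepsilon$,*
$$\mathfrak R_0(T,\varepsilon)\le C\Big(T^{-\frac{2s}{2s+m}}+\frac{\Phi_m(r)}{Tr^m}\Big).$$
*If $r\ge r_*$, then $\mathfrak R_0\asymp T^{-2s/(2s+m)}$. If $r/r_*\to0$ as $T\to\infty$, then $T^{2s/(2s+m)}\,\mathfrak R_0\to\infty$.*

*Proof Sketch.* Random bonuses at two nearby targets identify the difference between their values of $f$, with no smoothing bias. We measure these differences along the edges of a lattice and combine them by least squares. The factor $\Phi_m$ comes from the spectrum of the lattice Laplacian. See Appendix D for the upper bound and Appendix C.3 for the lower bounds.

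## 5 Conclusion

Strategic responses can identify a nonlinear causal relationship at the rate of a randomized trial, without a model of the agents' costs. The rule needs to change by only a vanishing amount, whose order we have determined.

Several limitations remain. Agents must see the perturbation and control their features at scale $\ell$, and Theorem 4.1 needs them to hit targets exactly. The confounder is additive, so hidden features that change along with $x$ are excluded. The procedures use the parameters $s,\alpha,L$, and also $\kappa$ in Theorem 4.1. Our constants grow at least exponentially in $m$. Finally, for $m\ge3$ we have not determined the order of $\mathfrak R_0$ below the threshold $r_*$.

## A Reciprocity derivations

Let $w(\zeta)=(\rho^2-\|\zeta\|^2)/2$, and let $\partial_q$ denote the derivative in $\zeta$ along $q\in\mathcal P$. Since $w$ vanishes on the boundary of the ball, integration by parts gives
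$$\mathbb E[\langle\zeta,q\rangle\,\varphi(\zeta)]=\mathbb E[w\,\partial_q\varphi]\tag{1}$$
for every $C^1$ function $\varphi$. We fix a cell $j$ and identify functions of $x$ with functions of $v$.

### A.1 Proof of Lemma 2.1

Condition on the type and on all of the design except $\zeta=\zeta_j$. We prove the three claims conditionally. They then follow unconditionally by averaging, using Cauchy–Schwarz for the third. If $j$ is inactive, all three are trivial. Otherwise the agent maximizes $V+a\psi\zeta$, where $V$ is a fixed upper semicontinuous function.

**Logit approximation.** Choose points $x^{(n)}$ such that the pairs $(x^{(n)},V(x^{(n)}))$ are dense in the graph of $V$ over $\{V>-\infty\}$. For $\beta>0$, let $\pi$ be the probability measure with weights proportional to
$$2^{-n}\exp\big(\beta\,(V+a\psi\zeta)(x^{(n)})\big).$$
Since $V$ is bounded above, $\pi$ is well defined and smooth in $\zeta$. For bounded $F$,
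$$\partial_q\pi(F)=\beta a\,[\pi(F\psi q)-\pi(F)\pi(\psi q)].$$
Apply (1), noting that the two terms containing $\pi(F\psi^2q)$ cancel:
$$
\begin{aligned}
\mathbb E\,\pi(F\,Z_j[q])&=\mathbb E\big[w\,\{\partial_q\pi(F\psi)-\partial_1\pi(F\psi q)\}\big]\\
&=\beta a\,\mathbb E\big[w\,\{\pi(\psi)\pi(F\psi q)-\pi(F\psi)\pi(\psi q)\}\big]\\
&=\iint (F(x)-F(x'))(q(x)-q(x'))\,J_\beta(dx,dx').
\end{aligned}\tag{2}
$$
Here $\partial_1$ is the derivative along the constant polynomial, and $J_\beta=\frac{\beta a}2\,\mathbb E[w\,(\psi\pi)\otimes(\psi\pi)]$ is a positive measure on $K_j\times K_j$.

**Passing to the limit.** The value $W(\zeta)=\max(V+a\psi\zeta)$ is finite and convex, so it is differentiable at almost every $\zeta$. Each maximizer supplies the subgradient $q\mapsto a\psi(v)q(v)$. At a point of differentiability, all maximizers therefore share the values of $\psi(v)$ and $\psi(v)v$. Either $\psi$ vanishes at all of them or the maximizer is unique. In both cases the continuous function $x\mapsto F(x)Z_j[q]$ is constant on the set of maximizers.

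Let $O$ be an open neighborhood of that set. By compactness and upper semicontinuity, the payoff outside $O$ is at most $W-2\eta$ for some $\eta>0$. Some $x^{(n)}$ has payoff above $W-\eta$. Hence $\pi(O^c)\le2^ne^{-\beta\eta}\to0$ as $\beta\to\infty$. By bounded convergence, (2) tends to $B_j(F,q)$.

**The three claims.** Taking $F=1$ proves the first claim, and the form of (2) proves the second. For the third, Cauchy–Schwarz in (2) gives, in the limit,
$$B_j(F,q)^2\le M^2\,B_j(q,q)\sum_{i=1}^mB_j(\ell v_i,\ell v_i).$$
Finally, $|\ell v_i\,Z_j[\ell v_i]|\le C\ell^2\,\mathbf 1\{x\in K_j\}$. ∎

### A.2 Proof of Lemma 2.2

Adding a constant to $q$ does not change $B_j(q,q)$. So work in the coordinate $v$ and assume $q(0)=0$. Put
$$\Psi(v,\zeta)=q(v)\psi(v)\langle\zeta,q-q(v)\rangle .$$

**A costless agent.** Let $S=[-\nabla^2(\psi(1+\zeta))(v^*)]^{-1}$, which is positive definite. The implicit function theorem gives $\partial_qv^*=S\,\nabla(\psi q)(v^*)$. By (1), with all functions evaluated at $v^*(\zeta)$,
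$$
\mathbb E\Psi(v^*,\zeta)=\mathbb E\big[w\{\nabla(\psi q)^\top S\nabla(\psi q)-\nabla(\psi q^2)^\top S\nabla\psi\}\big]=\mathbb E\big[w\,\psi^2\,\nabla q^\top S\nabla q\big].
$$
At $\zeta=0$, the derivative of $v^*$ along the linear polynomials is the invertible matrix $S$. So the image of the open ball under $v^*$ contains an open set. If the last expectation is zero, then $\nabla q$ vanishes on that set, and $q=0$. The expectation is thus a positive definite quadratic form in $q$, and it is at least $c_0\|q\|^2$ for some $c_0>0$.

**Choice of $\Lambda$.** The map $v\mapsto\Psi(v,\zeta)$ is $C\|q\|^2$-Lipschitz on $\bar K$. By compactness and uniqueness, near-maximizers of $\psi(1+\zeta)$ approach $v^*(\zeta)$ uniformly in $\zeta$. Hence there is $\delta\in(0,\frac14]$ such that every $v$ whose value is within $\delta$ of the maximum satisfies
$$|\Psi(v,\zeta)-\Psi(v^*,\zeta)|\le c_0\|q\|^2/2 .$$
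Set $\Lambda=Lm^{\alpha/2}/\delta$. A mobile agent with $b\in\bar K_j$ then satisfies
$$U(b)-U(x)\le\delta a\ \text{ on }\bar K_j,\qquad U(b)-U(x)>2a\ \text{ on all other closed cells of the same color.}\tag{3}$$
The second inequality holds because those cells are at distance at least $(R-1)\ell>(2La)^{1/\alpha}$.

**A mobile agent.** Suppose that $j$ is active and that such an agent chooses $x$. Comparing $x$ with $z_j+\ell v^*$ and using $U(x)\le U(b)$ gives
$$G(x)\ge a\big(\max\psi(1+\zeta)-\delta\big)>0 .$$
So $x$ lies in an active cell. By (3) and $G\le2a$, that cell is $K_j$. The display then says that $v$ is within $\delta$ of maximal. This agent's conditional value of $B_j(q,q)$ is therefore at least $c_0\|q\|^2/2$.

In every other case the conditional value is nonnegative, by A.1. The cell is active with probability $R^{-m}$. Equivalence of norms on polynomials gives $\|q\|^2\ge c\,\ell^{2-m}\int_{K_j}|\nabla_xq|^2dx$, which completes the proof. ∎

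## B Causal coefficient recovery derivations

**Upper bound in Theorem 2.3.** Fix a block $Q$ and let
$$\mu_Q=\sum_{K_j\subset Q}\mathbb E[(1+y^2)\mathbf 1\{x\in K_j\}],\qquad\text{so that }\ \sum_Q\mu_Q\le5 .$$
Write $\Omega=\mathbb E\hat\Omega$, $\lambda=\mathbb E\hat\lambda$, and $B_Q=\ell^{-2}\sum_{K_j\subset Q}B_j$. By Lemma 2.1(1),
$$\Omega_{ii'}=B_Q(\phi_{i'},\phi_i),\qquad\lambda_i=B_Q(f,\phi_i).$$
By Lemma 2.1(2), Lemma 2.2 and Assumption 1, $\Omega$ is symmetric and $\Omega\succeq ch^mI$.

*Bias.* Let $q^0$ be the degree-$k$ Taylor polynomial of $f$ at $z_Q$. Let $\gamma^0$ be the coefficients of $q^0-f(z_Q)$ in the basis $(\phi_i)$. Then $|\nabla(f-q^0)|\le Ch^{s-1}$ on $Q$, and $|\gamma^0|\le\Gamma_0$ for a constant $\Gamma_0$. Set $\Gamma=\Gamma_0+1$.

Let $\bar\gamma=\Omega^{-1}\lambda$ and $d=\bar\gamma-\gamma^0$. Lemma 2.1(3) and Cauchy–Schwarz over cells give
$$d^\top\Omega d=B_Q\Big(f-q^0,\sum_id_i\phi_i\Big)\le Ch^{s-1}\sqrt{\mu_Q}\,\sqrt{d^\top\Omega d}.$$
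Hence $|d|^2\le Ch^{2s-2-m}\mu_Q$.

*Sampling error.* Derivatives of $\phi_i$ of order $p\ge1$ are $O(h^{1-p})$ on $Q$, and $\ell\le h$. So $|\mathbf Z_t|$ and $|\mathbf X_t|$ are bounded by $C$. Put $\mathcal D=\Gamma\|\hat\Omega-\Omega\|+|\hat\lambda-\lambda|$. Since the rounds are i.i.d.,
$$\mathbb E\mathcal D^2\le C\mu_Q/(T\ell^2).\tag{4}$$
If $|d|>1$, then $|\hat\gamma-\gamma^0|\le2\Gamma|d|$. Otherwise $\bar\gamma$ is feasible in step 3, and
$$ch^m|\hat\gamma-\bar\gamma|\le|\Omega\hat\gamma-\lambda|\le|\hat\Omega\hat\gamma-\hat\lambda|+\mathcal D\le|\hat\Omega\bar\gamma-\hat\lambda|+\mathcal D\le2\mathcal D .$$
In both cases,
$$\mathbb E|\hat\gamma-\gamma^0|^2\le C\mu_Q\Big(h^{2s-2-m}+\frac1{T\ell^2h^{2m}}\Big).$$

*Summing over blocks.* We have $\int_Q|\hat\theta-\nabla f|^2\le2h^m|\hat\gamma-\gamma^0|^2+Ch^{m+2s-2}$. Therefore
$$\mathbb E\int|\hat\theta-\nabla f|^2\le C\Big(h^{2s-2}+\frac1{T\ell^2h^m}\Big).$$
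Our choices give $h\asymp H$ and $\ell\asymp\min\{H,r\}$. If $H<1$, then $T\min\{H,r\}^2H^{2s+m-2}\ge1$, so the bound is at most $CH^{2s-2}$. If $H=1$, the claim holds because $\hat\theta$ is bounded. ∎

**Upper bounds in Corollary 2.4.** Use $k=1$, $h=1$, $\ell=1/\lceil1/\ell_0\rceil$ and $\phi_i=x_i-\frac12$. Then $\Omega\theta^*=\lambda$ for every optimizing population. If $\Pr(\text{mobile})\ge\kappa$, summing Lemma 2.2 over cells gives $\Omega\succeq cI$. As above, $|\hat\gamma-\theta^*|\le C\mathcal D$, and (4) gives the risk bound.

For the confidence set, take
$$\{\theta:\ |\theta|\le\Gamma,\ |\hat\Omega\theta-\hat\lambda|\le C_1/(\ell\sqrt T)\}.$$
For $C_1$ large enough, (4) and Markov's inequality give 95% coverage. When $\Omega\succeq cI$, every point of the set is within $C(\mathcal D+1/(\ell\sqrt T))$ of $\theta^*$. ∎

## C Lower bound derivations

### C.1 Theorem 2.3 and Corollary 2.4

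Let $\varphi_1,\dots,\varphi_n$ be orthogonal in the seminorm $\|\cdot\|_*$ that defines the loss. For $\omega\in\{0,1\}^n$, put $f_\omega=\sum_i\omega_i\varphi_i$. Suppose that each $f_\omega$ lies in $\mathcal F_s$ and is bounded by $\frac12$.

Consider the population with
$$U(x)=-|x-b|^\alpha,\qquad o=\eta-f_\omega(b),$$
where $b$ is uniform and $\eta\sim N(0,\frac12)$ is independent of $b$. It satisfies all our assumptions. Under any admissible perturbation,
$$|x_t-b_t|\le2^{1/\alpha}r,\qquad y_t=f_\omega(x_t)-f_\omega(b_t)+\eta_t .\tag{5}$$

Reveal $b_t$ to the principal. Given the past, the law of $(G_t,b_t,x_t)$ does not depend on $\omega$. This remains true if the principal picks $x_t$ directly, subject to (5). By the chain rule, the Kullback–Leibler divergence from the transcript under $\omega$ to the transcript with bit $i$ flipped is
$$\mathbb E_\omega\sum_t\big(\varphi_i(x_t)-\varphi_i(b_t)\big)^2 .$$
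Let $\mathsf K_i$ be its average over $\omega$.

Project any estimate onto $\varphi_i$ and round the coefficient to 0 or 1. A wrong bit costs at least $\|\varphi_i\|_*^2/4$. By Pinsker's and Jensen's inequalities, it has probability at least $(1-\sqrt{\mathsf K_i/2})/2$ under the uniform prior. So the minimax risk is at least
$$\tfrac18\sum_i\|\varphi_i\|_*^2\big(1-\sqrt{\mathsf K_i/2}\big).\tag{6}$$

Now let $h=1/\lceil1/H\rceil$, and fix a nonzero $\chi\in C_c^\infty(K)$ with $\int\chi=0$. For each of the $h^{-m}$ blocks, set
$$\varphi_Q(x)=\tau h^s\chi((x-z_Q)/h),$$
where $\tau$ is a small constant. These functions meet the requirements above. In each round, at most two of them take different values at $x_t$ and $b_t$. Hence
$$h^m\sum_Q\mathsf K_Q\le C\tau^2\,T\,h^{2s-2+m}\min\{h,r\}^2\le C\tau^2,$$
because $h\le H$. For small $\tau$, (6) and Jensen's inequality yield
$$\mathfrak R_1\ge cH^{2s-2},\qquad\mathfrak R_0\ge cH^{2s}.\tag{7}$$

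For Corollary 2.4, apply (6) to the single function $\tau\min\{1,(Tr^2)^{-1/2}\}(x_1-\frac12)$. ∎

### C.2 Theorem 3.1

**Part 1.** An affine $G$ bounded by $\varepsilon$ on the cube has $|\nabla G|\le2\varepsilon$. For the agents of C.1,
$$|x-b|^2\le G(x)-G(b)\le2\varepsilon|x-b| .$$
So $|x-b|\le2\varepsilon$, and the argument of C.1 applies with $\varepsilon$ in place of $r$.

**Part 2.** Fix any admissible $G$, and let $V(b)=\max_x\{G(x)-|x-b|^2\}$. This function is Lipschitz and satisfies $|V|\le\varepsilon$. At the best response $x$, we have $|x-b|^2\le2\varepsilon$, and $\nabla V(b)=2(x-b)$ for almost every $b$.

Let $F\in C^2[0,1]$. Taylor's formula, followed by integration by parts in $b_1$, gives under $P_0$
$$|\mathbb EF(x_1)-\mathbb EF(b_1)|\le\tfrac12\Big|\int F'(b_1)\,\partial_{b_1}V\Big|+\varepsilon\|F''\|_\infty\le2\varepsilon\big(\|F'\|_\infty+\|F''\|_\infty\big).\tag{8}$$

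Let $f_1(x)=\tau(x_1-\frac12)$ with $0<\tau\le1$, and let $\mathsf n$ be the $N(0,\frac12)$ density. Under $P_0$ and the perturbation $G$, the residual $y-f_1(x)$ has density
$$p_G(o)=\mathbb E\,\mathsf n(o+f_1(x)).$$
Write $p_0$ for the case $G=0$. By (8),
$$|p_G(o)-p_0(o)|\le C\tau\varepsilon(1+o^2)e^{|o|}\mathsf n(o).$$
Also $p_0(o)\ge ce^{-|o|}\mathsf n(o)$. Hence $\mathrm{KL}(p_G\|p_0)\le\chi^2(p_G\|p_0)\le C\tau^2\varepsilon^2$.

Define an IV population $P_1$ with causal function $f_1$ as follows. A type consists of $o\sim p_0$ and an independent uniform seed, so $\mathbb Eo^2\le1$. Facing $G$, the agent uses the seed to draw $x$ from the $P_0$-conditional law of $x$ given $G$ and $y-f_1(x)=o$.

For each $G$, the laws of $(x,\ y-f_1(x))$ under $P_0$ and $P_1$ have the same conditional law given the second coordinate. The divergence between the two transcripts is therefore at most $CT\tau^2\varepsilon^2$.

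Choose $\tau=c\min\{1,1/(\varepsilon\sqrt T)\}$, so that their total variation distance is at most $\frac12$. Under $P_0$, a valid confidence set then contains both $0$ and $\nabla f_1$ with probability at least $0.4$. ∎

### C.3 Theorem 4.1

By (7), $\mathfrak R_0\ge ch_*^{2s}$ for every budget. The risk is nonincreasing in the budget. So it suffices to take $r=\delta r_*$ for fixed $\delta\in(0,1)$, and to show that $\liminf_T\mathfrak R_0/h_*^{2s}\to\infty$ as $\delta\to0$.

For $m\ge3$ and large $T$, we have $H=\delta^{-2/(2s+m-2)}h_*$, and (7) gives the claim.

For $m\le2$, put $N=Tr^2$, which tends to infinity, and $n=\lfloor N^{1/(2s+4)}\rfloor$. Use the orthogonal functions
$$\varphi_\nu(x)=\frac{\tau}{|\nu|\sqrt N}\prod_{i=1}^m\cos(\pi\nu_ix_i),\qquad\nu\in\{1,\dots,n\}^m .$$
The derivatives of $f_\omega$ of order at most $k+1$ are bounded by $C\tau n^{s+2}/\sqrt N\le C\tau$. By (5), $\mathsf K_\nu\le C\tau^2$. For small $\tau$, (6) gives
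$$\mathfrak R_0\ge\frac cN\sum_\nu|\nu|^{-2}.$$
This is at least $c/N$ for $m=1$, and at least $c\log N/N$ for $m=2$. In these two cases $N=\delta^2h_*^{-2s}$ and $N=\delta^2h_*^{-2s}\log(e/h_*)$, respectively. Both give $\mathfrak R_0\ge c\delta^{-2}h_*^{2s}$ for large $T$. ∎

## D Outcome function derivations

We prove the upper bound in Theorem 4.1. It is trivial for $T=1$, so let $T\ge2$.

### D.1 The design

Keep the cells, the colors and the amplitude $a$ of Section 2, with $\ell=1/\lceil1/\ell_0\rceil\asymp r$. This time, divide each cell into smaller cubes of side $h=\ell/\lceil\ell/h_*\rceil\asymp\min\{\ell,h_*\}$. We use two kinds of ordered pairs of points, kept as separate lists.

- An *edge* joins two adjacent vertices of the lattice $\{0,\ell,\dots,1\}^m$. Assign each edge to one closed cell that contains it.
- A *spoke* of cell $j$ joins its lowest corner to another point of $(h/k)\mathbb Z^m\cap\bar K_j$.

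Each cell has $O(1)$ edges and $O((\ell/h)^m)$ spokes. In each round, every active cell chooses one of its two lists by a fair coin. It then activates a uniformly chosen pair from that list, if the list is nonempty.

For each active pair $e=(z,z')$, draw $(\xi,\xi')$ independently and uniformly from $[1,2]^2$. Set $G(z)=a\xi$ and $G(z')=a\xi'$, and set $G=0$ away from the active pairs. This $G$ is upper semicontinuous and takes values in $[0,\varepsilon]$.

Let $\bar w=(\xi-1)(2-\xi)(\xi'-1)(2-\xi')$ on $[1,2]^2$, extended by zero. Define
$$Z_e=\mathbf 1\{e\text{ active}\}\big(\mathbf 1\{x=z'\}\,\partial_\xi\bar w-\mathbf 1\{x=z\}\,\partial_{\xi'}\bar w\big).$$

### D.2 The two-target identity

Suppose $e$ is active, and condition on everything except $(\xi,\xi')$. Write
$$p=U(z)/a,\qquad p'=U(z')/a,\qquad p''=\sup_{x\ne z,z'}(U+G)(x)/a .$$
Outside a null set, $x=z'$ exactly when $p'+\xi'>\max\{p+\xi,p''\}$, and symmetrically for $x=z$. Integrating out the differentiated variable gives
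$$\mathbb E[\mathbf 1\{x=z'\}\partial_\xi\bar w]=\int_{p''}^\infty\bar w(t-p,\,t-p')\,dt=\mathbb E[\mathbf 1\{x=z\}\partial_{\xi'}\bar w].\tag{9}$$
If $p$ or $p'$ equals $-\infty$, all three terms are zero.

Put $\Delta_e=f(z')-f(z)$ and $J_e=\mathbb E[\mathbf 1\{x=z'\}Z_e]$. By (9), $\mathbb E[Z_e\mid U,o]=0$, and so
$$\mathbb E[yZ_e]=J_e\Delta_e .$$

The integral in (9) is always nonnegative. Consider a mobile agent whose baseline lies in the cell of $e$, and normalize $U(b)=0$. By (3), $p,p'\in[-\frac14,0]$ and $p''\le0$. The range $t\in[\frac54,\frac32]$ then contributes at least a positive constant to the integral. By Assumption 1, $J_e\ge\underline J_e$, where
$$\underline J_e=c\,\ell^m\ \text{ for edges},\qquad\underline J_e=c\,h^m\ \text{ for spokes}.$$

### D.3 Estimating differences

Let $\hat J_e$ be the mean of $\mathbf 1\{x=z'\}Z_e$ over the first half of the sample, and let $\tilde J_e=\max\{\hat J_e,\underline J_e\}$. Let $\hat Y_e$ be the mean of $yZ_e$ over the second half. Set $\hat\Delta_e=\hat Y_e/\tilde J_e$. Its error is $\sigma_e+\eta_e$, where
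$$\sigma_e=\Delta_e\frac{J_e-\tilde J_e}{\tilde J_e},\qquad\eta_e=\frac{\hat Y_e-J_e\Delta_e}{\tilde J_e}.$$

At most one $Z_e$ is nonzero in any round. So the numbers $\mu_e=\mathbb E[(1+y^2)Z_e^2]$ sum to at most $C$. Since $|\Delta_e|\le C\ell$ and $|\tilde J_e-J_e|\le|\hat J_e-J_e|$,
$$\mathbb E\sigma_e^2\le\frac{C\ell^2\mu_e}{T\underline J_e^2}.\tag{10}$$
Given the first half of the sample, $\eta$ is a centered average of i.i.d. vectors, each with at most one nonzero entry before centering. Hence
$$\mathbb E\eta\eta^\top\preceq\mathrm{diag}\Big(\frac{C\mu_e}{T\underline J_e^2}\Big).\tag{11}$$
In particular,
$$h^m\sum_{\text{spokes}}\mathbb E(\hat\Delta_e-\Delta_e)^2\le\frac{C}{Th^m}.\tag{12}$$

### D.4 Assembling the estimate

Let $D$ be the edge–vertex difference matrix of the lattice, and let $D^+$ be its pseudoinverse. In this step all vectors are restricted to edges. We estimate $f$ on the lattice by $D^+\hat\Delta$. Up to an additive constant, the error is $D^+(\sigma+\eta)$.

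Let $n=1/\ell$. The orthonormal eigenvectors $u_\nu$ of $D^\top D$ are indexed by $\nu\in\{0,\dots,n\}^m$. At the vertex $\ell\,(j_1,\dots,j_m)$, the vector $u_\nu$ is proportional to $\prod_i\cos\big(\pi\nu_i(j_i+\frac12)/(n+1)\big)$, with normalizing factor at most $(2\ell)^{m/2}$. Its eigenvalue $\lambda_\nu$ and its differences satisfy
$$\lambda_\nu=\sum_i4\sin^2\frac{\pi\nu_i}{2(n+1)}\ge\ell^2|\nu|^2,\qquad(Du_\nu)_e^2\le(2\ell)^m\lambda_\nu .$$
Thus $\|D^+\|\le1/\ell$. Moreover, column $e$ of $D^+$ has squared norm
$$\sum_{\nu\ne0}\lambda_\nu^{-2}(Du_\nu)_e^2\le C\ell^{m-2}\sum_{\nu\ne0}|\nu|^{-2}\le C\Phi_m(\ell).$$
Use the operator norm with (10), and the column bound with (11). This gives
$$\ell^m\,\mathbb E|D^+(\sigma+\eta)|^2\le\frac{C\Phi_m(\ell)}{T\ell^m}.\tag{13}$$

Within each cell, estimate $f$ at every point of $(h/k)\mathbb Z^m$ by adding the estimated spoke difference to the estimate at the lowest corner. On each cube of side $h$, interpolate these values by a polynomial of degree at most $k$ in each coordinate. This interpolation has a bounded Lebesgue constant and reproduces $\mathcal P$. Applied to the exact values, it would therefore have error $O(h^s)$.

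Finally, subtract the mean of the interpolant, which is the best additive constant because $\int f=0$. By (12) and (13), the resulting $\hat f$ satisfies
$$\mathbb E\int(\hat f-f)^2\le C\Big(h^{2s}+\frac1{Th^m}+\frac{\Phi_m(\ell)}{T\ell^m}\Big)\le C\Big(h_*^{2s}+\frac{\Phi_m(r)}{Tr^m}\Big).$$
When $r\ge r_*$, the last term is at most $1/(Th_*^m)=h_*^{2s}$ in each of the three cases defining $\Phi_m$. ∎
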